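# Tight Approximation Thresholds for Indexed k-Representative Queries over Topic-Sparse Data

Claude

*Autonomous unpublished manuscript*

## Abstract

A $k$-representative query assigns weights to topics and asks for $k$ of the $n$ stored elements that maximize the weighted sum of monotone submodular topic scores. Wang, Li and Tan introduced the $k$-SIR query of this form for social streams. Their index works well in experiments, partly because each element concerns very few topics. We determine what any index can guarantee when each element has at most $s$ topics, for every fixed $s\ge2$, and a query must cost polynomially less than a scan.

In the value-oracle model, the best ratio is exactly $1-\mathrm e^{-1/s}$ for indexes built with polynomially many oracle calls. It is exactly $1/s$ for indexes of polynomial size with unlimited construction time. Both lower bounds are unconditional, and both ratios are attained by indexing each topic separately. Under the Strong Exponential Time Hypothesis for randomized algorithms, $1-\mathrm e^{-1/s}$ is also optimal for the explicit $k$-SIR score with polynomial construction time, even when a query has only a constant number of topics. With two topics per element and polynomial construction, the optimal real-time ratio is therefore $0.393\ldots$, compared with $0.632\ldots$ offline.

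## 1 Introduction

A social platform holds millions of recent posts, and each user wants a few of them that together represent the topics the user cares about. The posts are shared by all users, while the interests differ from one query to the next. The platform can spend substantial time on an index, but it cannot scan the posts for every query.

Wang, Li and Tan [1] formalized this task as the *Semantic and Influence aware $k$-Representative* ($k$-SIR) query. Each topic $i$ has a monotone submodular score $f_i$. A query supplies a vector $\mathbf x$ and asks for $k$ elements maximizing $\sum_i x_if_i(S)$. Their algorithms MTTS and MTTD traverse per-topic ranked lists and have ratios $\frac12-\varepsilon$ and $1-\frac1{\mathrm e}-\varepsilon$. In their experiments both skip at least 98% of the elements. One reason they give is sparsity: an element has fewer than two topics on average.

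The query-time bounds in [1] depend on the number of elements retrieved, which may be $n$. This leaves open whether a better index could combine a ratio such as $\frac12$ or $1-\frac1{\mathrm e}$ with sublinear query time on all sparse inputs. For additive scores, sparsity is enough to obtain ratio $1-\varepsilon$ (Section 3.3). So the known hardness of high-dimensional similarity search does not settle the question.

We show that no such index exists in the oracle model, or for the explicit score under the Strong Exponential Time Hypothesis (SETH), and we find the ratios that are possible. Suppose each element has at most $s\ge 2$ topics, and put
$$\rho_s=1-\mathrm e^{-1/s}.$$
Call an index *real-time* if, for some constant $\eta>0$, it answers queries with $d$ topics at cost $n^{1-\eta}\,\mathrm{poly}(d,k)$. Each ratio in Table 1 is attained with a query cost independent of $n$, and no real-time index can improve it by a constant.

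**Table 1: Optimal ratios of real-time indexes for fixed $s\ge2$**

| Scores | Limit on the index | Optimal ratio | Assumption |
|---|---|---|---|
| Submodular, given by an oracle | Polynomial construction | $1-\mathrm e^{-1/s}$ | None |
| Submodular, given by an oracle | Polynomial size only | $1/s$ | None |
| Explicit $k$-SIR score | Polynomial construction | $1-\mathrm e^{-1/s}$ | Randomized SETH |

The algorithms are simple. They treat the topics separately, and so give up the chance that one selected element serves $s$ topics at once. In effect their budget is divided by $s$. Our main contribution is to prove that this loss is unavoidable.

In our hard instances, an element that concerns just one query topic is easy to find, but serves only that topic. Elements that concern several query topics are also easy to find, but almost all of them are redundant with one another. The exceptions depend on the query and cannot be identified in advance.

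The contributions are as follows.

- We give indexes with ratios $\rho_s$ and $1/s$. A variant of the first is built with a near-linear number of evaluations and supports the bucketed sliding window of [1]. (Section 4)
- We prove that beating $\rho_s$ in the oracle model with $z$ topics, for $n\gg z^2$, requires $2^{\Omega(z)}$ construction calls or queries that evaluate $\Omega(n)$ elements. (Section 5.2)
- We prove that no real-time index of polynomial size beats $1/s$ in the oracle model, however it is computed. (Section 5.3)
- Under randomized SETH, we prove the bound $\rho_s$ for the word-coverage score of [1] itself, with polylogarithmic document length and result size. (Section 5.4)

## 2 Related Work

**Topic-Weighted Queries.** Apart from [1], the closest algorithmic work is that of Chen, Lin and Yang [2] on topic-aware influence maximization. They store greedy solutions and marginal gains for each topic and combine them at query time. This matches offline greedy when the topics are fully separated. Our first index uses their idea, and its analysis extends the classical greedy argument to overlapping topics. Two-stage submodular maximization [3], regret-ratio minimization [4] and ground-set pruning [5] also prepare small summaries for later optimization. Our lower bounds are not restricted to summaries: an index may store anything, and a query may return to the data.

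**Submodular Maximization.** Greedy has ratio $1-1/\mathrm e$ [6], which is optimal for oracles [7] and, unless P = NP, for coverage [8]. Decreasing thresholds give a near-linear implementation [9]. Near-linear query lower bounds are known without preprocessing [10]. Chen and Peng [11] proved that beating $1/2$ on a fully dynamic ground set takes polynomially many calls per update. The bounds in [10, 11] do not allow an arbitrary polynomial budget for preprocessing. Our oracle constructions use the hidden-set and smoothing technique of [7, 12], the capping device of [11], a form of the Balcan–Harvey matroids [13], and a counting argument in the style of Gennaro and Trevisan [14].

**Hardness of Similarity Search.** Abboud, Rubinstein and Williams [15] introduced distributed PCPs to prove hardness of approximate inner product search. Rubinstein [16] and Chen [17] refined the method. Gajulapalli et al. [18] recently proved conditional space lower bounds for online orthogonal vectors, including vectors of constant sparsity. There the sparsity depends on the space exponent to be excluded, whereas two topics per element suffice for all our results. Our reduction uses Rubinstein's protocol and the coverage gap of Feige, Lovász and Tetali [19]. Its new step encodes a query in the overlaps among the documents relevant to it. The matrix encoding in that step is borrowed from two-server private information retrieval [20].

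## 3 Problem Formulation

### 3.1 Data Model

**Elements and Topics.** There is a set $A$ of $n$ active elements, and there are $z$ topics. Topic $i$ has a known set $A_i\subseteq A$ and a monotone submodular score $f_i$, with $f_i(\varnothing)=0$ and $f_i(S)=f_i(S\cap A_i)$. The instance is *$s$-sparse* if each element lies in at most $s$ of the sets $A_i$. We write $f_i(e\mid S)=f_i(S\cup\{e\})-f_i(S)$.

**The $k$-SIR Score.** In [1], each element is a bag of words, and a topic model supplies probabilities $p_i(w)$ and $p_i(e)$. The semantic score is
$$\mathcal R_i(S)=\sum_w\max_{e\in S}\sigma_i(w,e),\qquad \sigma_i(w,e)=-\mathrm{freq}(w,e)\,p_i(w)p_i(e)\log\big(p_i(w)p_i(e)\big).$$
The score $f_i$ is a fixed nonnegative combination of $\mathcal R_i$ and an influence score, which is zero when there are no references. We assume that $\mathcal R_i$ has a positive coefficient. This $f_i$ is monotone and submodular [1], with $A_i=\{e:p_i(e)>0\}$.

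### 3.2 Query Definition

A query consists of an integer $k$, at most a known bound $K$, and a nonnegative vector $\mathbf x$, given by its $d$ nonzero entries. Let
$$f(S,\mathbf x)=\sum_i x_if_i(S),\qquad \mathtt{OPT}=\max_{|S|\le k}f(S,\mathbf x).$$
Scaling $\mathbf x$ does not affect ratios, so we do not normalize it.

**Definition 1 (Index).** An index consists of a construction procedure, which sees the instance, and a query procedure, which sees the stored structure and the query and may also access the instance. Both may be randomized. The index has *ratio* $\alpha$ if, for every instance and query, its output satisfies $|S|\le k$ and $\mathbb E f(S,\mathbf x)\ge\alpha\,\mathtt{OPT}$. All costs are worst-case.

In the *oracle model*, a call $(i,S)$ returns $f_i(S)$ for an arbitrary set $S$, and it *touches* the elements of $S$. Our oracle lower bounds charge nothing for computation or for reading the stored structure. In the *explicit model*, the input is the documents and the topic model, and the cost is running time.

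### 3.3 Properties and Challenges

**Properties of the Scores.** We use two standard closure properties.

**Lemma 1.** *Let $u,v$ be nonnegative, monotone and submodular.*

*(a) If $u-v$ is monotone, then $\min(u,v)$ is monotone and submodular. In particular, this holds when $v$ is constant.*

*(b) If $g,h:[0,\infty)\to[0,1]$ are convex and nonincreasing, then $1-g(u)h(v)$ is monotone and submodular.*

Appendix A.1 contains the proof.

**Challenges of a Lower Bound.** Suppose the scores are additive, with polynomially bounded integer values. For each nonempty set $I$ of at most $s$ topics, group the elements of $\bigcap_{i\in I}A_i$ by their scores on $I$, rounded to powers of $1+\varepsilon$. Keep up to $K$ elements of each group. A query needs to examine only the groups whose set $I$ lies among its own topics, because a discarded element can be exchanged for an unused element of its group. For fixed $s$ and $\varepsilon$, this gives ratio $1-\varepsilon$ with query time $\mathrm{poly}(d,k,\log n)$.

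A lower bound must therefore come from overlaps between elements. These overlaps must also remain hard to exploit after preprocessing with any polynomial budget.

## 4 Query Processing

### 4.1 Merging Greedy Lists

The first index sorts each topic by marginal gain and merges the resulting lists at query time.

**Algorithm 1: Greedy List Merge**, with parameter $\varepsilon\in(0,1)$.

*Construction, for each topic $i$:*

1. Let $u_i=\max_e f_i(\{e\})$, and start an empty list. If $u_i=0$, go to step 4.
2. Take the thresholds $\theta=u_i(1-\varepsilon)^j$ for $j=0,1,\ldots$, up to and including the first that is at most $\varepsilon u_i/(sK)$.
3. For each threshold in turn, scan $A_i$. Append an element with label $\theta$ if its marginal gain on the current list is at least $\theta$. Stop at $K$ entries.
4. Pad the list to length $K$ with blank entries of label $0$.

*Query $(k,\mathbf x)$:*

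5. Repeat $k$ times: among the query topics, choose the topic $i$ that maximizes $x_i$ times the label of its next unread entry, and read that entry.
6. Return the set of elements read.

**Theorem 1.** *On $s$-sparse instances, Algorithm 1 has ratio $(1-\varepsilon)^2\rho_s$. If the lists are built by exact greedy and labeled with the marginal gains, the ratio is $\rho_s$.*

Appendix A.2 contains the proof.

**Complexity Analysis.** Construction makes $O(sn\varepsilon^{-1}\log(sK/\varepsilon))$ calls for $\varepsilon\le1/2$, or $O(snK)$ with exact greedy. The index has $zK$ entries. With a heap, a query takes $O(d+k\log(2d))$ time and makes no oracle call.

The window in [1] has length $T$ and advances in buckets of length $L$. We rebuild the lists after each bucket, which also accounts for changes in the influence score. An arrival with at most $P$ references keeps at most $P+1$ elements active, for at most $\lceil T/L\rceil$ buckets. The amortized number of calls per arrival is therefore $O\big(s(P+1)\lceil T/L\rceil\varepsilon^{-1}\log(sK/\varepsilon)\big)$.

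### 4.2 Combining Optimal Per-Topic Solutions

With unlimited construction time, store a set $O_{i,j}$ maximizing $f_i$ among sets of size at most $j$, for all $i$ and all $j\le K$. A query uses dynamic programming to find integers $j_i\ge0$ with $\sum_i j_i\le k$ that maximize $\sum_i x_if_i(O_{i,j_i})$. It returns $\bigcup_i O_{i,j_i}$.

**Theorem 2.** *On $s$-sparse instances, this index has ratio $1/s$.*

Appendix A.3 contains the proof.

**Complexity Analysis.** The index has $O(zK^2\log n)$ bits. A query makes at most $dk$ calls and takes $O(dk^2)$ further time.

## 5 Lower Bounds

### 5.1 Layout of the Hard Instances

All three lower bounds assign topics to elements in the same way. Let $q\ge s$ be prime, and let $V$ be a finite vector space over $\mathbb F_q$. The topics are $[s]\times V$. A *line* is a pair $(p,v)\in V^2$, with *direction* $v$, which may be zero. Its topics are
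$$(j,\;p+jv),\qquad j=1,\ldots,s.$$
Each element is placed on one line and has that line's topics. For a subspace $J\subseteq V$, let $Q_J=[s]\times J$, and call a line *inner* if $p,v\in J$.

**Lemma 2.** *Each topic lies on exactly one line of each direction, and two distinct lines share at most one topic. An inner line has all its topics in $Q_J$, and every other line has at most one topic in $Q_J$. Each topic of $Q_J$ lies on exactly one inner line of each direction in $J$.*

Appendix A.4 contains the proof.

### 5.2 Indexes with Bounded Construction Cost

**Theorem 3.** *For every $s\ge2$ and $\varepsilon>0$ there is $c>0$ with the following property. Suppose that*
$$n\ge z^2/c,\qquad d\le cz,\qquad \Lambda:=d\,(d/z)^{s-2}\ge1/c.$$
*Consider an oracle-model index with ratio $\rho_s+\varepsilon$ on $s$-sparse instances with $n$ elements and $z$ topics, for queries with at most $d$ topics and $k\le d^2$. If its construction makes at most $(z/d)^{c\Lambda}$ calls, then some query touches at least $c(d/z)^sn$ distinct elements, and some query makes at least $cdn/z^2$ calls.*

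Appendix A.5 contains the proof.

Take $z$ large and $d=\lfloor cz\rfloor$. Then either construction needs $2^{\Omega(z)}$ calls, or a query must touch $\Omega(n)$ elements and make $\Omega(n/z)$ calls in the worst case. The choice $z=\lceil\log^2n\rceil$ gives the first row of Table 1.

For $s=2$, the construction bound is $(z/d)^{\Omega(d)}$. This is close, in the exponent, to the cost of answering every query in advance. To see this, fix $k$, let $v_i$ be the greedy value on topic $i$, and scale $\mathbf x$ so that $\max_i x_iv_i=1$. Drop the topics with $x_iv_i<\varepsilon/d$, and round the other products to powers of $1+\varepsilon$. This loses $O(\varepsilon)\mathtt{OPT}$ and leaves $\binom zd\,O(\varepsilon^{-1}\log(d/\varepsilon))^d$ queries. Storing their greedy answers gives ratio $1-1/\mathrm e-O(\varepsilon)$.

### 5.3 Indexes with Bounded Size

Theorem 3 hides a single difficult query, whose answer an unlimited construction could store. The next theorem places more independent difficult queries in one instance than the index has bits.

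**Theorem 4.** *For every $s\ge2$, $\varepsilon>0$, $\eta\in(0,1)$ and $C\ge1$ there are constants $d,k$ such that no oracle-model index for $s$-sparse instances has ratio $1/s+\varepsilon$, stores $O(n^C)$ bits, and makes $O(n^{1-\eta})$ calls per query. This holds with unlimited construction, $z\le n^\eta$, result size $k$, and queries that weight $d$ topics equally.*

Appendix A.6 contains the proof. Together with Theorem 2, it gives the second row of Table 1.

### 5.4 The Explicit k-SIR Score

An algorithm for $k$-SIR can read the documents, so nothing can be hidden in an oracle. We assume *randomized SETH*: for every $\xi>0$ there is a clause width for which satisfiability on $N$ variables has no bounded-error algorithm with running time $O(2^{(1-\xi)N})$.

**Theorem 5.** *Assume randomized SETH. For every $s\ge2$, $\varepsilon>0$, $\eta\in(0,1)$ and $C\ge1$ there is a constant $d$ such that no index for explicit $s$-sparse $k$-SIR has ratio $\rho_s+\varepsilon$, construction time $O(n^C)$ and query time $O(n^{1-\eta})$. This holds even when:*

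- *the window is static and there are no references;*
- *$z\le n^\eta$, and each query weights $d$ topics equally;*
- *$k$ and the length of each document are at most $\mathrm{polylog}(n)$.*

Appendix A.7 contains the proof.

The reduction writes the decision table of a verifier as a zero-one matrix $Y$ and queries the topics $Q_J$, where $J=\{(u,Yu)\}$ is the graph of $Y$. Each matrix position has a coordinate projection that is independent of $Y$. This projection is injective on $J$ if the entry is $1$, and is $q$-to-one if the entry is $0$. We name words by these projections. The choice of query topics then determines which words are repeated among the relevant documents.

**Example 1.** Let $Y=(0\;\;1)$, so that $J=\{(u_1,u_2,y):y=u_2\}$. The projection for the first entry replaces $u_1$ by $y$. On $J$ it gives $(u_2,u_2)$, which takes only $q$ values. The projection for the second entry replaces $u_2$ by $y$. On $J$ it gives $(u_1,u_2)$, which takes all $q^2$ values.

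## 6 Conclusion

We determined the optimal ratios of real-time indexes for representative queries with at most $s$ topics per element. In the oracle model they are $1-\mathrm e^{-1/s}$ under polynomial construction and $1/s$ under polynomial size. The first also holds for explicit $k$-SIR under randomized SETH. Thus topic sparsity alone cannot make the guarantees of MTTS or MTTD available in sublinear worst-case time.

These are worst-case results with large constants, and they are consistent with the experiments in [1]. We have not proved the $1/s$ bound for the explicit score. For $s\ge3$, the optimal dependence of construction cost on $d$ also remains open.

## A Proofs of Lemmas and Theorems

Auxiliary symbols are local to each proof. In the lower bounds we may assume that the claimed ratio is at most $1$.

### A.1 Proof of Lemma 1

(a) The function $w=\min(u,v)$ is monotone. If the same function attains the minimum at $S$ and at $S'$, its submodularity gives $w(S)+w(S')\ge w(S\cap S')+w(S\cup S')$. Otherwise, say $w(S)=u(S)$ and $w(S')=v(S')$. Then
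$$u(S)+v(S')\ge u(S\cap S')+u(S\cup S')-(u-v)(S')\ge u(S\cap S')+v(S\cup S'),$$
which gives the same inequality.

(b) Put $G=g(u)$ and $H=h(v)$. Both are nonnegative and nonincreasing. By convexity and submodularity, their decrements on adding an element $e$ are nonnegative and nonincreasing in $S$. The decrement of $GH$ is
$$\big(G(S)-G(S\cup\{e\})\big)H(S)+G(S\cup\{e\})\big(H(S)-H(S\cup\{e\})\big).$$
This is also nonnegative and nonincreasing in $S$. ∎

### A.2 Proof of Theorem 1

Let $G$ be a proper prefix of list $i$, and let $\theta$ be the next label. For every element $e$,
$$f_i(e\mid G)\le\frac{\theta}{1-\varepsilon}+\frac{\varepsilon u_i}{sK}.\tag{1}$$
At the first threshold, all gains are at most $u_i=\theta$. At a later threshold, each element of $A_i\setminus G$ failed the preceding threshold. At a blank entry, each failed the last threshold, or $u_i=0$.

After $r$ steps of a query, let $G_i$ be the prefix read from list $i$, and put $\Phi_r=\sum_i x_if_i(G_i)$. For $r<k$, let $g$ be the weighted label chosen next. Then $\Phi_{r+1}-\Phi_r\ge g$.

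An optimal set $S^*$ has at most $sk$ pairs $(e,i)$ with $e\in S^*\cap A_i$. Also $x_iu_i\le\mathtt{OPT}$ for every $i$. By submodularity and (1),
$$\mathtt{OPT}\le\Phi_r+\sum_i\sum_{e\in S^*\cap A_i}x_if_i(e\mid G_i)\le\Phi_r+\frac{skg}{1-\varepsilon}+\varepsilon\,\mathtt{OPT}.$$
Therefore
$$(1-\varepsilon)\mathtt{OPT}-\Phi_{r+1}\le\Big(1-\frac{1-\varepsilon}{sk}\Big)\big((1-\varepsilon)\mathtt{OPT}-\Phi_r\big).$$
Iterating, and using the concavity of $1-\mathrm e^{-x}$, gives
$$\Phi_k\ge(1-\varepsilon)\big(1-\mathrm e^{-(1-\varepsilon)/s}\big)\mathtt{OPT}\ge(1-\varepsilon)^2\rho_s\mathtt{OPT}.$$
The output has at most $k$ elements and contains every $G_i$, so its score is at least $\Phi_k$. For exact greedy, the same argument applies with $\varepsilon=0$. ∎

### A.3 Proof of Theorem 2

Assign each element of $S^*$ at random to at most one of its topics, giving each of its topics probability $1/s$. Let $S_i$ be the set assigned to topic $i$. Then $\sum_i|S_i|\le k$.

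Write $S^*\cap A_i=\{e_1,\ldots,e_r\}$. By submodularity,
$$f_i(S_i)\ge\sum_{j:\,e_j\in S_i}f_i(e_j\mid\{e_1,\ldots,e_{j-1}\}).$$
Hence $\mathbb Ef_i(S_i)\ge f_i(S^*)/s$, and some assignment has $\sum_i x_if_i(S_i)\ge\mathtt{OPT}/s$. The choice $j_i=|S_i|$ is feasible for the dynamic program and has at least this value. Monotonicity completes the proof. ∎

### A.4 Proof of Lemma 2

The line of direction $v$ through $(j,y)$ is $(y-jv,v)$. It is inner if $y,v\in J$. If a line contains $(j,y)$ and $(j',y')$ with $j\ne j'$, then $j-j'$ is invertible in $\mathbb F_q$, so $v=(y-y')/(j-j')$ and $p=y-jv$. Thus two topics determine the line, and it is inner if $y,y'\in J$. Finally, $p,v\in J$ implies $p+jv\in J$ for all $j$. ∎

### A.5 Proof of Theorem 3

**Parameters.** Let $\delta=1/\lceil16/\varepsilon\rceil$. Choose a prime $q\in[z/(2s),z/s]$ and use the layout with $V=\mathbb F_q$. Put a set $E_\ell$ of $m=\lfloor n/q^2\rfloor$ elements on each line $\ell$. The remaining topics and elements have score zero. Define
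$$\gamma=\frac d{2z},\qquad D=\gamma^{s-1}q\ge\frac{\Lambda}{s2^s},\qquad \mu=s\gamma q\le \frac d2.$$
For small enough $c=c(s,\varepsilon)$, the hypotheses imply
$$q\ge s,\quad m\ge\delta^{-1},\quad D\ge\delta^{-2},\quad \mathrm e(1+\delta^{-3})s\sqrt\gamma\le1,\quad (z/d)^{c\Lambda}\le\delta\gamma^{-\delta^2D/2}.\tag{2}$$

**The Random Instance.** Put each topic of the layout in a set $Q$ independently with probability $\gamma$. Independently choose a uniform *key* in each $E_\ell$. Let $\mathcal L_i$ be the set of lines through $i$ that contain a topic of $Q\setminus\{i\}$. Define
$$y_\ell(S)=\min\{|S\cap E_\ell|,\ \delta^{-1}\},\qquad y^*_\ell(S)=\min\{1,\ \delta|S\cap E_\ell|+\mathbf 1[S\text{ contains the key of }\ell]\},$$
and
$$a_i=\frac1D\sum_{\ell\ni i,\ \ell\notin\mathcal L_i}y_\ell,\qquad b_i=\frac1D\sum_{\ell\in\mathcal L_i}y_\ell,\qquad b_i^*=\frac1D\sum_{\ell\in\mathcal L_i}y_\ell^*,\qquad \bar b_i=\min\{b_i,\ \delta+b_i^*\}.$$

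Let $g(x)=\mathrm e^{-x}$ for $0\le x\le\delta$, and $g(x)=\mathrm e^{-\delta}\max\{0,1+\delta-x\}$ for $x>\delta$. This function is convex and nonincreasing, and
$$1-x\le g(x)\le\max\{0,1+\delta-x\}.\tag{3}$$
The topic scores are
$$f_i=\min\{1-\delta,\ 1-\mathrm e^{-a_i}g(\bar b_i)\}.$$

Both $y_\ell$ and $y^*_\ell$ are monotone and submodular. Their difference is monotone. Indeed, if $|S\cap E_\ell|<\delta^{-1}$, a new element of $E_\ell$ raises $y_\ell$ by $1$ and $y_\ell^*$ by at most $1$. Otherwise neither changes. By Lemma 1, $\bar b_i$ and then $f_i$ are monotone and submodular. The instance is $s$-sparse.

Call a line *full* if all its topics lie in $Q$, and let $k$ be the number of full lines. Then
$$\mathbb E|Q|=\mu,\qquad \mathbb Ek=\gamma^sq^2=D\mu/s.$$
If $|Q|\le2\mu$ and $k\ge1$, issue the query with size $k$ and score $F=\sum_{i\in Q}f_i$. It has at most $d$ topics, and $k\le d^2$ by Lemma 2. Otherwise issue no query, and regard the output as empty.

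**The Optimum Is Large.** Let $S^*$ consist of the keys of the full lines. Given $i\in Q$, the number $X$ of full lines through $i$ is binomial with mean $D$, by Lemma 2. We have $a_i(S^*)=0$ and $\bar b_i(S^*)=X/D$. So (3) gives
$$f_i(S^*)\ge\min\{1,X/D\}-\delta.$$
Since $\mathbb E|X-D|\le\sqrt D\le\delta D$, it follows that $\mathbb EF(S^*)\ge(1-2\delta)\mu$.

On the event $|Q|>2\mu$ we have $F(S^*)\le|Q|\le2(|Q|-\mu)^2/\mu$. This event contributes at most $2\le\delta\mu$ to the expectation, because $\operatorname{Var}|Q|\le\mu$ and $\mu\ge sD$. The event $k=0$ contributes nothing. The assumed ratio therefore implies that the output $S$ satisfies
$$\mathbb EF(S)\ge(\rho_s+\varepsilon)(1-3\delta)\mu.\tag{4}$$

**Construction Does Not Detect $Q$.** Consider the reference instance
$$f_i^0=\min\{1-\delta,\ 1-\mathrm e^{-a_i-b_i}\}.$$
It depends on neither $Q$ nor the keys. Fix a call $(i,S)$. If $b_i(S)\le\delta$ or $a_i(S)\ge\ln(1/\delta)$, then $f_i(S)=f_i^0(S)$. A difference thus requires $S$ to meet at least $h=\lceil\delta^2D\rceil$ lines of $\mathcal L_i$, and fewer than $D/\delta$ other lines through $i$.

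Fix an order on the lines through $i$ that meet $S$, and keep at most the first $h+\lfloor D/\delta\rfloor$ of them. If the answers differ, at least $h$ of the kept lines lie in $\mathcal L_i$. By Lemma 2, these memberships are independent, and each has probability at most $s\gamma$. Hence
$$\Pr[f_i(S)\ne f_i^0(S)]\le\binom{h+\lfloor D/\delta\rfloor}{h}(s\gamma)^h\le\big(\mathrm e(1+\delta^{-3})s\gamma\big)^h\le\gamma^{\delta^2D/2}.$$
Fix the coins, and take a union bound over the calls made by the construction on the reference instance. By (2), with probability at least $1-\delta$ it builds the same structure on both instances.

**The Query Finds Few Keys.** Put $H=\delta m\,\mathbb Ek$. Suppose that every query touches at most $H$ distinct elements, or that every query makes at most $\delta^2H/D$ calls.

Run the query procedure on the random instance, using the structure built for the reference instance. Abort with empty output if it would exceed the assumed budget or return more than $k$ elements. Call the output $S'$. Given $Q$ and the coins, the keys are independent and uniform at the start of this run.

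A *test* asks whether one specified element is a key. The run can be simulated with at most $H$ tests. Under the first assumption, test every touched element. Under the second, consider a call $(i,S)$.

- If $S$ meets at least $D/\delta$ lines of $\mathcal L_i$, then $\bar b_i(S)\ge1+\delta$. The answer is $1-\delta$, whatever the keys are.
- Otherwise, keys matter only on lines of $\mathcal L_i$ that contain fewer than $1/\delta$ elements of $S$. Fewer than $D/\delta^2$ tests suffice.

Finally, test every element of $S'$. Let $N_\ell$ be the number of distinct elements tested on line $\ell$. While its key is unfound and fewer than $m/2$ of its elements have been tested, a new test succeeds with conditional probability at most $2/m$. So the key is found with probability at most
$$\frac{2\,\mathbb EN_\ell}{m}+\Pr[N_\ell\ge m/2]\le\frac{4\,\mathbb EN_\ell}m.$$
If $\nu$ is the number of keys in $S'$, then
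$$\mathbb E\nu\le4(H+\mathbb Ek)/m\le8\delta\,\mathbb Ek.\tag{5}$$

**The Output Is Small.** By (3), $f_i\le1-\mathrm e^{-a_i}+\delta+b_i^*$. A line is counted in $a_i$ for at most one $i\in Q$. Thus
$$\sum_{i\in Q}a_i(S')\le\frac kD,\qquad \sum_{i\in Q}b_i^*(S')\le\frac{s(\delta k+\nu)}D.$$
The tangent inequality $1-\mathrm e^{-a}\le\rho_s+\mathrm e^{-1/s}(a-1/s)$ now gives
$$F(S')\le(\rho_s+\delta)|Q|+\mathrm e^{-1/s}\Big(\frac kD-\frac{|Q|}s\Big)+\frac{s(\delta k+\nu)}D.$$
The middle term has mean zero. By (5), $\mathbb EF(S')\le(\rho_s+10\delta)\mu$.

The true output $S$ differs from $S'$ with probability at most $\delta$, and always has $F(S)\le2\mu$. So $\mathbb EF(S)\le(\rho_s+12\delta)\mu$. Together with (4), this gives $\varepsilon\le15\delta$, a contradiction.

Both budgets must therefore be exceeded. Since $m\ge n/(2q^2)$,
$$H\ge\delta2^{-s-1}(d/z)^sn,\qquad \delta^2H/D\ge\delta^3dn/(2z^2).$$
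Decreasing $c$ if necessary proves the theorem. ∎

### A.6 Proof of Theorem 4

We first give a direct form of the construction of Balcan and Harvey [13].

**Lemma 3.** *Let $B,D,\tau$ be positive integers with $D\ge4B^2\tau$. Let $\mathcal B$ be a family of subsets of a finite set, any two of which share at most $\tau$ points. Put $\psi(r)=rD/B-\tau\binom r2$ and*
$$\mathrm{rk}_{\mathcal B}(X)=\min\Big\{D,\ \min_{\mathcal T\subseteq\mathcal B,\ |\mathcal T|\le4B}\Big(\psi(|\mathcal T|)+\Big|X\setminus\bigcup\mathcal T\Big|\Big)\Big\}.$$
*This function is monotone and submodular. It satisfies $0\le\mathrm{rk}_{\mathcal B}(X)\le|X|$, and $\mathrm{rk}_{\mathcal B}(J)\le D/B$ for $J\in\mathcal B$. Its value at $X$ is unchanged if all $J$ with $|J\cap X|\le\tau$ are removed from $\mathcal B$.*

*Proof.* For $r\le4B$ we have $\psi(r)\ge rD/(2B)$, and for $r<4B$ we have $\psi(r+1)-\psi(r)\ge\tau$. The second inequality lets us delete from a minimizing family any $J$ with $|J\cap X|\le\tau$. The other claims, apart from submodularity, are immediate.

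Take sets $X,X'$. If either has value $D$, the submodular inequality follows from monotonicity and the cap. Otherwise, their minimizing families $\mathcal T,\mathcal T'$ each have fewer than $2B$ members. Use $\mathcal T\cap\mathcal T'$ for $X\cap X'$, and $\mathcal T\cup\mathcal T'$ for $X\cup X'$.

Let $a=|\mathcal T\setminus\mathcal T'|$ and $b=|\mathcal T'\setminus\mathcal T|$. The sum of the two $\psi$ terms decreases by exactly $\tau ab$. The contribution of a point to the two uncovered counts increases by at most one. It can increase only if the point lies in a member of $\mathcal T\setminus\mathcal T'$ and in a member of $\mathcal T'\setminus\mathcal T$. There are at most $\tau ab$ such points, so the total does not increase. ∎

**The Instance.** Fix the constants $\delta=1/\lceil8/\varepsilon\rceil$, $B=\delta^{-2}$ and $u=\lceil2/\eta\rceil$. Fix a prime $q\ge\max\{s,4B^2\}$ and an integer $t>C(u+2)$. Put $D=q^t$ and $\tau=q^{t-1}$.

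Use the layout with $V=\mathbb F_q^t\times\mathbb F_q^h$, where $h\to\infty$. Let $\mathcal J$ be the family of graphs of linear maps $\mathbb F_q^t\to\mathbb F_q^h$. Its members have size $D$, and distinct members share at most $\tau$ vectors. Its size is $M=(|V|/D)^t$.

Let $m=|V|^u$. On each line $(p,v)$ place the elements $(p,v,a)$, with *labels* $a\in[m]$. Then $n=|V|^{u+2}$, and
$$n^C=o(M),\qquad n^{1-\eta}=o(m),\qquad z=s|V|\le n^\eta\ \text{ for large }h.\tag{6}$$

An instance is specified by a secret label $a_J\in[m]$ for each $J\in\mathcal J$. For $U\subseteq[m]$, put
$$\mathcal B_U=\{J:a_J\notin U\},\qquad X_i(S,U)=\{v:(p,v,a)\in S\cap A_i\text{ for some }p\text{ and some }a\in U\}.$$
Let $U$ contain each label independently with probability $\delta$, and define
$$f_i(S)=\min\Big\{D,\ \delta|S\cap A_i|+\delta^{-1}\,\mathbb E_U\,\mathrm{rk}_{\mathcal B_U}\big(X_i(S,U)\big)\Big\}.$$
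For fixed $U$, the map $S\mapsto X_i(S,U)$ preserves unions. Lemmas 1 and 3 therefore show that $f_i$ is monotone and submodular.

**A Good Answer Contains the Secret Label.** For $J\in\mathcal J$, consider the query with $k=D^2$ and score $F=\sum_{i\in Q_J}f_i$. It has $d=sD$ topics.

Let $S^*=J\times J\times\{a_J\}$ and $i\in Q_J$. With probability $\delta$ we have $a_J\in U$. Then $X_i(S^*,U)=J$ and $J\notin\mathcal B_U$. Every member of $\mathcal B_U$ meets $J$ in at most $\tau$ points, so $\mathrm{rk}_{\mathcal B_U}(J)=D$. Hence $f_i(S^*)=D$ and $\mathtt{OPT}=sk$.

Now let $|S|\le k$, and suppose that no element of $S$ has label $a_J$. A single element scores at most $1+\delta$ on a topic. By Lemma 2 and subadditivity, the elements outside the inner lines contribute at most $(1+\delta)k$.

Let $S'$ be the remaining elements, so that $X_i(S',U)\subseteq J$. If $a_J\notin U$, its rank is at most $D/B$. Given $a_J\in U$, its expected size is at most $\delta|S'\cap A_i|$. Therefore
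$$f_i(S')\le2\delta|S'\cap A_i|+\delta D.$$
Summing over $Q_J$ gives
$$F(S)\le(1+\delta)k+3\delta sk\le(1/s+4\delta)\mathtt{OPT}.$$
So an index with ratio $1/s+\varepsilon$ returns an element with label $a_J$ with probability at least $\varepsilon/2$.

**A Call Reveals Little.** A *test* asks whether a secret label equals a specified label, or whether two secret labels are equal. Each call $(i,S)$ can be simulated with a constant number $\Gamma$ of tests, as follows.

If $|S\cap A_i|\ge D/\delta$, the answer is $D$. Otherwise, let $X$ be the set of directions in $S\cap A_i$. By Lemma 3, only subspaces with $|J\cap X|>q^{t-1}$ affect the answer. Each is spanned by $t$ vectors of $X$, so there are at most $(D/\delta)^t$ of them. The expectation over $U$ is determined by the equalities among their secret labels and the labels in $S\cap A_i$. We test all these equalities.

**Counting.** Suppose the index stores at most $b=O(n^C)$ bits and makes at most $R=O(n^{1-\eta})$ calls per query. Run all $M$ queries in a fixed order, each from the original stored structure. After query $J$, test each output label against $a_J$. This uses at most $M(\Gamma R+k)$ tests.

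Put $G=\lceil\varepsilon M/4\rceil$. Fix all coins so that, averaged over the $m^M$ instances, at least an $\varepsilon/2$ fraction of the secret labels is identified. Then on at least an $\varepsilon/4$ fraction of the instances, at least $G$ secret labels are identified.

Call a positive answer *new* if it is not implied by earlier positive answers. The positive answers partition the unknowns $a_J$ into equality classes. A class is *free* if it has not been equated to a specified label. There are initially $M$ free classes, and each new positive answer reduces their number by exactly one. A run that identifies $G$ secret labels thus has at least $G$ new positive answers.

The stored string and the positions of the first $G$ new positive answers determine the run up to that point: every other test is positive exactly when earlier positive answers imply it. At most $m^{M-G}$ instances agree with such a partial run. Hence
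$$\frac\varepsilon4\le2^{b+1}\binom{M(\Gamma R+k)}G m^{-G}\le2^{b+1}\Big(\frac{4\mathrm e(\Gamma R+k)}{\varepsilon m}\Big)^G.$$
By (6), the last base is eventually below $1/2$, and $b=o(G)$. The right side tends to zero, a contradiction. ∎

### A.7 Proof of Theorem 5

We use two published results.

**Fact 1** (Rubinstein [16, Theorem 3.1]). *For $2\le b\le m$ there is a polynomial-time protocol for disjointness of two subsets of $[m]$, held by Alice and Bob, of the following form. Merlin sends Alice $O(m\log b/b)$ bits. Alice and Bob share $O(\log m)$ random bits. Bob sends Alice $O(b\log b)$ bits, and Alice accepts or rejects. If the sets are disjoint, some message of Merlin is always accepted. Otherwise every message is accepted with probability at most $1/2$.*

**Fact 2** (Feige, Lovász and Tetali [19], building on [8]). *For all constants $b,\delta>0$ there is a polynomial-time reduction from satisfiability to a family $\mathcal X$ of subsets of a set $\Omega$ and an integer $\kappa$, which grows with the formula. If the formula is satisfiable, $\kappa$ members cover $\Omega$. Otherwise, for $1\le j\le b\kappa$, any $j$ members cover at most a fraction $1-(1-1/\kappa)^j+\delta$ of $\Omega$.*

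Set $\delta=\varepsilon/6$, and apply Fact 2 with $b=1/\delta$. For large unsatisfiable formulas and every $j\ge0$, any $j$ members cover a fraction at most
$$1-\mathrm e^{-j/\kappa}+2\delta.\tag{7}$$
For $j\le b\kappa$, this follows from $\mathrm e^{-j/\kappa}-(1-1/\kappa)^j\le j/(2\kappa^2)$. For larger $j$, the bound exceeds $1$.

**Splitting the Formula.** Suppose the index exists. Put $\beta=1/(4C)$ and $\xi=\eta\beta/4$. By randomized SETH and sparsification [22], there is an integer $c_0$ such that CNF formulas with $N$ variables and $m=c_0N$ clauses cannot be decided in randomized time $O(2^{(1-\xi)N})$. We decide them faster.

Following [23], let $\alpha$ range over assignments to the first $\lceil\beta N\rceil$ variables, and $\alpha'$ over assignments to the rest. Bob holds the set of clauses that $\alpha$ does not satisfy. Alice holds the set of clauses that $\alpha'$ does not satisfy. These sets are disjoint exactly when $(\alpha,\alpha')$ satisfies the formula.

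Apply Fact 1 with a constant $b$ large enough that Merlin's message $\mu$ has at most $\xi N$ bits. Repeat the random check a constant number of times to reduce the error to $1/(2s)$. Bob's messages now lie in a set $W$ of constant size.

As in [21], sample a list $R$ of $8s^2m$ random strings. By Hoeffding's inequality, a fixed intersecting pair and a fixed $\mu$ are accepted on more than $|R|/s$ entries with probability at most $\mathrm e^{-4m}$. There are at most $2^{3m}$ such triples. So, with probability $1-o(1)$, both of the following hold.

- For every satisfying pair $(\alpha,\alpha')$, some $\mu$ is accepted for all $r\in R$.
- For every other pair, every $\mu$ is accepted for at most $|R|/s$ entries $r\in R$.

Assume that they hold, and write $w_r(\alpha)$ for Bob's message. Also compute $(\Omega,\mathcal X,\kappa)$ from the same formula.

**The Projections.** Fix a prime $q\ge\max\{s,|W|/\delta\}$. Since $|R||W|=O(N)$, there is a constant $t$ such that, for $h=\lceil|R||W|/t\rceil$ and large $N$, the space
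$$V=\mathbb F_q^t\times\mathbb F_q^h\quad\text{satisfies}\quad|V|^2\le2^{\xi N}.$$
Give each pair $(r,w)\in R\times W$ its own position $(a,b)$ in an $h\times t$ matrix. Define $\pi_{r,w}:V\to\mathbb F_q^t$ by
$$\pi_{r,w}(u,y)=(u_1,\ldots,u_{b-1},\,y_a,\,u_{b+1},\ldots,u_t).$$
For any $h\times t$ matrix $Y$, the linear map $u\mapsto\pi_{r,w}(u,Yu)$ has determinant $Y_{ab}$.

**The Documents.** Use the layout on $V$. Topic $i$ has the private vocabulary $\{i\}\times R\times\mathbb F_q^t\times\Omega$, with the uniform word distribution.

On each line $(p,v)$ place one element $(p,v,\alpha,X)$ for every $\alpha$ and every $X\in\mathcal X$. Give it probability $1/s$ on each topic of the line. Its document contains one copy of each word
$$\big(i,\ r,\ \pi_{r,w_r(\alpha)}(v),\ \omega\big),\qquad i\text{ a topic of the line},\quad r\in R,\quad\omega\in X.$$
There are no references. All nonzero weights $\sigma_i(w,e)$ are equal. So $f_i(S)$ is a fixed positive multiple of the number of words of topic $i$ covered by $S$, with the same multiple for all $i$. Moreover,
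$$2^{\beta N}\le n\le2^{(\beta+\xi)N}\mathrm{poly}(N).$$
For large $N$ we have $z=s|V|\le n^\eta$. Each document has $\mathrm{poly}(N)=\mathrm{polylog}(n)$ words. Build the index on this instance.

**The Queries.** For each $(\alpha',\mu)$, form an $h\times t$ matrix $Y$. Its entry at the position of $(r,w)$ is $1$ if Alice accepts message $w$ with randomness $r$. All other entries are $0$. Let $J=\{(u,Yu):u\in\mathbb F_q^t\}$. By the determinant calculation:

- if $(r,w)$ is accepted, $\pi_{r,w}$ maps $J$ bijectively onto $\mathbb F_q^t$;
- if $(r,w)$ is rejected, $|\pi_{r,w}(J)|\le q^{t-1}$.

Issue the query with equal weights on $Q_J$ and $k=\kappa q^{2t}$. It has $d=sq^t$ topics, which is a constant, and $k=\mathrm{polylog}(n)$.

Call a triple $(i,r,g)\in Q_J\times R\times\mathbb F_q^t$ a *block*. The words of a block form a copy of $\Omega$. There are $Z=sq^{2t}|R|$ blocks. The query score is proportional to $\mathrm{cov}(S)$, the average over blocks of the fraction of words covered.

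**Case 1 (the formula is satisfiable).** Take a satisfying pair $(\alpha,\alpha')$, a message $\mu$ that is always accepted, and sets $X_1,\ldots,X_\kappa$ covering $\Omega$. For the query $(\alpha',\mu)$, select the $k$ elements
$$(p,v,\alpha,X_l),\qquad p,v\in J,\quad l\in[\kappa].$$
For any block $(i,r,g)$, some $v\in J$ has $\pi_{r,w_r(\alpha)}(v)=g$. By Lemma 2, an inner line of direction $v$ passes through $i$. Its $\kappa$ selected elements cover the block. So the optimal coverage is $1$.

**Case 2 (the formula is unsatisfiable).** Fix any query and any $S$ with $|S|\le k$. Call a block $(i,r,g)$ *exceptional* if $g\in\pi_{r,w}(J)$ for some rejected pair $(r,w)$. At most a fraction $|W|/q\le\delta$ of the blocks are exceptional.

An element $(p,v,\alpha,X)$ *visits* the blocks $(i,r,\pi_{r,w_r(\alpha)}(v))$, for $r\in R$ and its topics $i\in Q_J$. It visits at most $|R|$ nonexceptional blocks, for the following reasons.

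- If its line is not inner, it has at most one query topic by Lemma 2.
- If its line is inner, then $v\in J$. Every rejected $r$ leads only to exceptional blocks. At most $|R|/s$ entries $r$ are accepted, and each gives $s$ visits.

Define the load of a nonexceptional block as the number of elements of $S$ that visit it, and give exceptional blocks load zero. The average load over all blocks is at most $k|R|/Z=\kappa/s$. Apply (7) to each nonexceptional block, and bound the coverage of each exceptional block by $1$. By concavity,
$$\mathrm{cov}(S)\le\delta+\big(1-\mathrm e^{-1/s}\big)+2\delta=\rho_s+\varepsilon/2.$$

**Decision and Running Time.** Fix a rational threshold strictly between $\rho_s+\varepsilon/2$ and $\rho_s+3\varepsilon/4$. Compute the coverage of every returned set, in $\mathrm{poly}(N)$ time per query. Declare the formula satisfiable if some coverage exceeds the threshold.

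In Case 2 this never happens. In Case 1, some query has expected coverage at least $\rho_s+\varepsilon$. Since coverage is at most $1$, that query exceeds the threshold with probability at least $\varepsilon/4$. Repeating the index construction and the queries $O(1/\varepsilon)$ times gives bounded error.

Creating and indexing the instance takes time $n^C\mathrm{poly}(N)\le2^{N/2}\mathrm{poly}(N)$. There are at most $2^{(1-\beta+\xi)N}$ queries, and their total time is at most
$$2^{(1-\beta+\xi)N}\,2^{(\beta+\xi)(1-\eta)N}\,\mathrm{poly}(N)\le2^{(1-2\xi)N}\,\mathrm{poly}(N).$$
The whole algorithm runs in time $O(2^{(1-\xi)N})$, which contradicts the choice of $c_0$. ∎
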